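# A sharp condition on the model Hessians for global convergence of the Wang–Yuan affine scaling trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yuan introduced an interior trust region method for bound constrained optimization whose scaling matrix depends on the trust region radius. For a $\mathcal C^2$ objective with a compact level set and bounded model Hessians, they proved that one accumulation point is stationary, under an extra hypothesis on the lengths of the steps. We show that the same hypotheses make every accumulation point stationary. We then determine when the hypothesis on the steps can be removed. It is unnecessary if the model Hessians asymptotically underestimate the true Hessians by at most an explicit constant $\mu_*$, and in particular for exact Hessians. For every $\mu>\mu_*$, some run with Hessian errors at most $\mu$ converges to a non-stationary point. With exact Hessians, a limited contraction of the radius and one more line minimization of the model, the projected gradient falls below $\delta$ within $O(\delta^{-2})$ iterations. If also the Hessian is Lipschitz and the subproblems are solved accurately enough, the function values converge Q-quadratically under the second-order sufficient condition, without strict complementarity or the strong second-order condition.

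**Keywords:** bound constraints; trust region; affine scaling; global convergence; degeneracy

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad l\le x\le u,\tag{1}$$

where $f$ has continuous second derivatives, $l^{(i)}<u^{(i)}$ for every $i$, and infinite bounds are allowed.

Affine scaling methods for (1) keep the iterates strictly feasible and measure steps in a norm adapted to the bounds. The idea goes back to Dikin [6], and its best known trust region form is due to Coleman and Li [3]. Wang and Yuan [16] proposed a scaling that also involves the radius $\Delta_k$, and reported good performance with exact Hessians. Their main result [16, Theorem 3.1] gives one stationary accumulation point. Besides the standard assumptions, it requires the trial steps $s_k$ to satisfy

$$\Delta_k\to0\quad\Longrightarrow\quad\|s_k\|=O(\Delta_k).\tag{2}$$

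The algorithm does not enforce (2), since its trust region can have semi-axes of order $\sqrt{\Delta_k}$.

The closest related works change the algorithm. Wang [14] adds an active set phase and shows that all accumulation points are stationary. Wang [15] adds an auxiliary projected gradient step, and obtains a stationary accumulation point and a linear rate in the non-degenerate case. In the classical trust region theory, first-order convergence requires no accuracy of the model Hessians, only a bound on their size or growth [4,11,12]. One might therefore expect (2) to be an artefact of the proof. We shall see that it is not.

Rates are known for other interior methods. Haeser et al. [7] and Su et al. [13] bound the number of iterations needed to make the complementarity products small. A product of size $\varepsilon$ only guarantees a projected gradient of size $\sqrt\varepsilon$. Pei et al. [10] obtain the exponent $3/2$ for a scaled measure, assuming that the iterates stay in a compact subset of the interior. At degenerate solutions, Heinkenschloss et al. [8] and Kanzow and Klug [9] prove quadratic convergence of affine scaling Newton methods under the strong second-order sufficient condition.

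In this paper, we analyse the method of [16] under the standard assumptions of that paper, without imposing (2). Let $\beta$ be the required fraction of the Cauchy decrease, $\epsilon$ the tolerance that predicts active bounds, and $\eta_1$ the ratio below which the radius is reduced. Put

$$\mu_*=2\beta\epsilon(1-\eta_1).\tag{3}$$

Our main result, Theorem 3.1, shows that every accumulation point is stationary in each of three cases:

* a weakened form of (2) holds;
* the model Hessians $B_k$ satisfy $\limsup_k\lambda_{\max}(\nabla^2f(x_k)-B_k)\le\mu_*$;
* the problem satisfies a non-degeneracy condition, which is automatic for $n\le2$.

Theorem 4.1 shows that $\mu_*$ cannot be increased, for any choice of the parameters in (3). Theorem 4.2 shows that, with inaccurate $B_k$, failure occurs even for a convex quadratic in three variables and nearly exact subproblem solutions.

Under stronger requirements on the steps and the radius, we also obtain rates. Theorem 5.1 gives the bound $O(\delta^{-2})$, the usual order for trust region methods [2], for the unscaled projected gradient. Theorem 5.2 gives Q-quadratic convergence of the function values and R-quadratic convergence of the iterates, for exact Lipschitz Hessians. It needs only the ordinary second-order sufficient condition, which is weaker than the condition in [8,9]. Those papers, on the other hand, obtain a Q-rate for the iterates.

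Section 2 recalls the algorithm, and Section 3 proves the main theorem. Section 4 shows that its conditions are sharp. Section 5 deals with rates, and Section 6 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $d^{(i)}$ for a component of $d$, and $d^{\mathcal I}$ for the subvector indexed by $\mathcal I$. Also, $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$, with the same convention for other functions and for the subscript $*$.

## 2. The algorithm

Let $\mathcal F$ be the feasible set of (1), $\mathcal F^\circ$ its interior, and $P$ the projection onto $\mathcal F$. We measure stationarity by

$$\psi(x)=\|x-P(x-g(x))\|.$$

This function is continuous and vanishes exactly at the stationary points.

For $x_k\in\mathcal F^\circ$, let $r_k^{(i)}$ be the distance to the bound towards which $-g_k^{(i)}$ points:

$$r_k^{(i)}=\begin{cases}x_k^{(i)}-l^{(i)},&g_k^{(i)}>0,\\ u^{(i)}-x_k^{(i)},&g_k^{(i)}<0,\\ +\infty,&g_k^{(i)}=0.\end{cases}$$

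Then

$$\psi_k^2=\sum_{i=1}^n\min\{r_k^{(i)},|g_k^{(i)}|\}^2.\tag{4}$$

Given $\epsilon>0$, the predicted active set and its complement are

$$\mathcal S_k=\{i:\ r_k^{(i)}\le\Delta_k,\ |g_k^{(i)}|\ge\epsilon r_k^{(i)}\},\qquad\mathcal N_k=\{1,\dots,n\}\setminus\mathcal S_k.$$

We set

$$\sigma_k=\sum_{i\in\mathcal S_k}r_k^{(i)}|g_k^{(i)}|,\qquad w_k=\|g_k^{\mathcal N_k}\|,\qquad p_k=\sqrt{\sigma_k^2/\Delta_k^2+w_k^2}.\tag{5}$$

In this notation, the diagonal scaling matrix of [16] is

$$(D_k)_{ii}=\frac1{\Delta_k}\sqrt{\frac{\sigma_kr_k^{(i)}}{|g_k^{(i)}|}}\quad(i\in\mathcal S_k),\qquad(D_k)_{ii}=1\quad(i\in\mathcal N_k).$$

Thus $\|D_kg_k\|=p_k$, and the trust region $\|D_k^{-1}d\|\le\Delta_k$ is the ellipsoid

$$\sum_{i\in\mathcal S_k}\frac{|g_k^{(i)}|}{\sigma_kr_k^{(i)}}\,(d^{(i)})^2+\frac{\|d^{\mathcal N_k}\|^2}{\Delta_k^2}\le1.\tag{6}$$

Let $\mathcal C_k$ be the set of $d$ satisfying (6) and $x_k+d\in\mathcal F$. The model is $q_k(d)=g_k^{\mathrm T}d+\frac12d^{\mathrm T}B_kd$, with $B_k$ symmetric. The Cauchy point $d_k^c$ minimizes $q_k$ over the points of $\mathcal C_k$ of the form $-\tau v_k$, where $\tau\ge0$ and $v_k=D_k^2g_k/p_k$. A trial step must satisfy

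$$s_k\in\mathcal C_k,\qquad x_k+s_k\in\mathcal F^\circ,\qquad q_k(s_k)\le\beta q_k(d_k^c).\tag{7}$$

Write $\mathrm{Pred}_k=-q_k(s_k)$, $\mathrm{Ared}_k=f_k-f(x_k+s_k)$ and $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$.

**ALGORITHM 2.1** *(Wang and Yuan [16])*

*Step 0.* Choose $x_0\in\mathcal F^\circ$, $0<\Delta_0\le\bar\Delta$, $\epsilon>0$, $\beta\in(0,1)$, $0<\eta<\eta_1<1$ and $0<\gamma_1<1<\gamma_2$. Set $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Choose $B_k$ and a step $s_k$ satisfying (7).

*Step 3.* If $\rho_k\ge\eta$, accept the step and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.

*Step 4.* Choose

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\min\{\gamma_2\Delta_k,\bar\Delta\}],&\rho_k\ge\eta_1,\\(0,\gamma_1\Delta_k],&\rho_k<\eta_1.\end{cases}\tag{8}$$

Increase $k$ by one and return to Step 1.

Rule (8) contains the rule of [16], which permits an increase only above a further threshold. We have dropped the stopping tolerances. Since Step 1 stops only at a stationary point, we consider infinite runs throughout. In Theorems 4.2 and 5.1 we also use the customary restriction

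$$\Delta_{k+1}\ge\gamma_0\Delta_k\quad\text{for all }k,\qquad\text{with }\gamma_0\in(0,\gamma_1].\tag{9}$$

## 3. Global convergence properties

We keep the first three assumptions of [16].

**(AS.1)** $f$ is twice continuously differentiable.

**(AS.2)** The set $\mathcal L=\{x\in\mathcal F:f(x)\le f_0\}$ is compact.

**(AS.3)** $\|B_k\|\le M$ for some $M$ and all $k$.

Accepted steps decrease $f$. Hence $x_k\in\mathcal L$, and $f_k$ decreases to a finite limit $f_\infty$. Define

$$G=\max_{x\in\mathcal L}\|g(x)\|_1,\qquad\kappa=\max\{\epsilon,nM\},\qquad W=\min_i(u^{(i)}-l^{(i)})\in(0,\infty].$$

We begin with the size of the trust region.

**LEMMA 3.1** *Under* (AS.1) *and* (AS.2), *we have $\sigma_k\le\Delta_k\min\{G,p_k\}$ and*

$$\psi_k^2\le w_k^2+\min\{\sigma_k,n\Delta_k^2\}.\tag{10}$$

*Every $d\in\mathcal C_k$ satisfies $(d^{(i)})^2\le\sigma_kr_k^{(i)}/|g_k^{(i)}|$ for $i\in\mathcal S_k$, and*

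$$\|d^{\mathcal S_k}\|^2\le\sigma_k/\epsilon,\qquad\|d^{\mathcal N_k}\|\le\Delta_k,\qquad\|d\|^2\le\max\{\sigma_k/\epsilon,\Delta_k^2\}.\tag{11}$$

*Proof* The bounds on $\sigma_k$ follow from (5) and from $r_k^{(i)}\le\Delta_k$ on $\mathcal S_k$. A term of (4) with $i\in\mathcal S_k$ is at most $r_k^{(i)}|g_k^{(i)}|$ and at most $\Delta_k^2$, which gives (10). The remaining claims follow from (6), where each weight in the sum is at least $\epsilon/\sigma_k$. ■

The next lemma sharpens [16, Lemma 3.2], from which we take the feasibility argument. Bounding the components of $v_k$, instead of $\|D_k\|$, gives the exact leading term of the Cauchy decrease.

**LEMMA 3.2** *Let* (AS.1)–(AS.3) *hold, and put $\tau_k=\min\{\Delta_k,p_k/\kappa\}$. Then*

$$\mathrm{Pred}_k\ge\beta\Big(p_k\tau_k-\frac\kappa2\tau_k^2\Big)\ge\frac\beta2p_k\tau_k.\tag{12}$$

*Moreover,*

$$\|d_k^c\|_\infty\le\Delta_k,\qquad-q_k(d_k^c)\le p_k\Delta_k+\frac\kappa2\Delta_k^2.\tag{13}$$

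*Proof* For $i\in\mathcal S_k$,

$$|v_k^{(i)}|=\frac{\sigma_kr_k^{(i)}}{\Delta_k^2p_k}\le\frac{r_k^{(i)}}{\Delta_k}\le1.$$

For $i\in\mathcal N_k$, we have $|v_k^{(i)}|=|g_k^{(i)}|/p_k\le1$. Hence $|v_k^{\mathrm T}B_kv_k|\le\kappa$. Also $g_k^{\mathrm T}v_k=p_k$ and $\|D_k^{-1}v_k\|=1$. So $-\tau v_k$, with $\tau\ge0$, satisfies (6) exactly when $\tau\le\Delta_k$, and (13) follows.

We claim that $\tau_k|v_k^{(i)}|\le r_k^{(i)}$ for all $i$. This is clear if $i\in\mathcal S_k$ or $r_k^{(i)}>\Delta_k$. In the remaining case $|g_k^{(i)}|<\epsilon r_k^{(i)}$, and the claim follows from $\tau_k\le p_k/\epsilon$. Therefore $-\tau_kv_k\in\mathcal C_k$, and (7) gives (12). ■

The usual passage from one stationary accumulation point to all of them bounds the length of the path by the decrease in $f$; see [4, Section 6.4]. Here a step of length $\sqrt{\Delta_k}$ may decrease $f$ by only $O(\Delta_k)$, so that bound is unavailable. However, a coordinate can make a long move only when it starts next to a bound, so long moves cannot add up. This lets us control the displacement in place of the length. Let

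$$\Omega(T)=\sqrt n\,\big(2T+\sqrt{GT/\epsilon}\big).$$

**LEMMA 3.3** *Let* (AS.1) *and* (AS.2) *hold. Suppose that the radii of the accepted iterations $k$ with $j\le k<m$ have sum at most $T$, and that $\Omega(T)<W$. Then $\|x_m-x_j\|\le\Omega(T)$.*

*Proof* Fix $i$ and put $R=\sqrt{GT/\epsilon}$. Let $k_1<\dots<k_J$ be the accepted iterations in $[j,m)$ with $i\in\mathcal S_k$. By Lemma 3.1, coordinate $i$ moves by at most $R$ at each of these, and by at most $\Delta_k$ at any other accepted iteration. If $J=0$, its displacement is at most $T$.

Otherwise, for each $h\le J$ there is a bound $c_h\in\{l^{(i)},u^{(i)}\}$ with $|x_{k_h}^{(i)}-c_h|\le\Delta_{k_h}$. Summing over accepted iterations only, we get

$$|c_{h+1}-c_h|\le\Delta_{k_h}+R+\sum_{k_h<k<k_{h+1}}\Delta_k+\Delta_{k_{h+1}}\le T+R<W.$$

So $c_1=\dots=c_J$. In the same way, $|x_j^{(i)}-c_1|\le T$ and $|x_m^{(i)}-c_J|\le T+R$. Thus $|x_m^{(i)}-x_j^{(i)}|\le2T+R$ for every $i$. ■

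It follows that the algorithm can fail in only one way.

**LEMMA 3.4** *Under* (AS.1)–(AS.3), *either $\psi_k\to0$, or the whole sequence $\{x_k\}$ converges to a non-stationary point and $\sum_k\Delta_k<\infty$.*

*Proof* Suppose that $\psi_k\not\to0$. Then there is an accumulation point $x_*$ with $\psi_*>0$. Choose $\varrho>0$ such that $\psi\ge\psi_*/2$ on $U=\{x\in\mathcal F:\|x-x_*\|\le\varrho\}$. Lemma 3.1 gives

$$\psi_k^2\le p_k(p_k+\bar\Delta),\tag{14}$$

so $p_k$ is bounded away from zero when $x_k\in U$. By (12) and $\Delta_k\le\bar\Delta$, there is $c>0$ such that

$$f_k-f_{k+1}\ge c\Delta_k\quad\text{whenever }x_k\in U\text{ and }s_k\text{ is accepted}.\tag{15}$$

Put $T_j=(f_j-f_\infty)/c$, which tends to zero. Choose $j$ with $\|x_j-x_*\|\le\varrho/2$ and $\Omega(T_j)<\min\{W,\varrho/2\}$. If $x_j,\dots,x_{m-1}\in U$, then (15) and Lemma 3.3 give $\|x_m-x_j\|\le\Omega(T_j)$, and so $x_m\in U$. By induction, all later iterates lie in $U$.

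The same argument now gives $\|x_m-x_{j'}\|\le\Omega(T_{j'})$ for $m>j'\ge j$. Hence $\{x_k\}$ is a Cauchy sequence, and its limit is $x_*$.

Finally, $\Delta_{k+1}\le\gamma_1\Delta_k$ after a rejected step, and $\Delta_{k+1}\le\gamma_2\Delta_k$ after an accepted one. Summing these inequalities and using (15), we obtain $(1-\gamma_1)\sum_{k=j}^m\Delta_k\le\Delta_j+\gamma_2T_j$ for every $m$. ■

For $x\in\mathcal F$, stationary or not, define the degenerate and the strongly active indices by

$$\begin{aligned}\mathcal Z(x)&=\{i:\ x^{(i)}\in\{l^{(i)},u^{(i)}\},\ g^{(i)}(x)=0\},\\\mathcal A(x)&=\{i:\ x^{(i)}=l^{(i)},\ g^{(i)}(x)>0\}\cup\{i:\ x^{(i)}=u^{(i)},\ g^{(i)}(x)<0\}.\end{aligned}$$

We can now prove the main result.

**THEOREM 3.1** *Let* (AS.1)–(AS.3) *hold, together with at least one of the following conditions.*

(a) *If $\Delta_k\to0$, then $\|s_k\|=o(\sqrt{\Delta_k})$.*

(b) $\limsup_{k\to\infty}\lambda_{\max}(\nabla^2f(x_k)-B_k)\le\mu_*=2\beta\epsilon(1-\eta_1)$.

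(c) *At each non-stationary $x\in\mathcal L$, one of the sets $\mathcal Z(x)$ and $\mathcal A(x)$ is empty.*

*Then $\psi_k\to0$, and every accumulation point of $\{x_k\}$ is stationary. Condition* (c) *always holds if $n\le2$.*

*Proof* Suppose that $\psi_k\not\to0$. By Lemma 3.4, $x_k\to x_*$ with $\psi_*>0$, and $\Delta_k\to0$. From (10),

$$\liminf_{k\to\infty}p_k\ge\liminf_{k\to\infty}w_k\ge\psi_*>0.\tag{16}$$

Hence $\tau_k=\Delta_k$ for large $k$, and (12) gives $\mathrm{Pred}_k\ge\beta p_k\Delta_k-o(\Delta_k)$.

Let $E_k=\nabla^2f(x_k)-B_k$, which is bounded. Since $\|s_k\|^2=O(\Delta_k)$ by Lemma 3.1, Taylor's theorem yields

$$\mathrm{Pred}_k-\mathrm{Ared}_k=\tfrac12s_k^{\mathrm T}E_ks_k+o(\Delta_k).$$

The set $\mathcal K=\{k:\rho_k<\eta_1\}$ is infinite because $\Delta_k\to0$. Therefore

$$(1-\eta_1)\beta p_k\Delta_k\le\tfrac12s_k^{\mathrm T}E_ks_k+o(\Delta_k),\qquad k\in\mathcal K.\tag{17}$$

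By (16), (17) and (11),

$$\liminf_{k\in\mathcal K}\frac{\|s_k\|^2}{\Delta_k}>0,\qquad\liminf_{k\in\mathcal K}\frac{\sigma_k}{\Delta_k}>0.\tag{18}$$

We show that each condition leads to a contradiction.

*Case* (a). The first inequality in (18) contradicts the condition.

*Case* (b). By (11), $s_k^{\mathrm T}E_ks_k\le\mu_*\sigma_k/\epsilon+o(\Delta_k)$. Inserting this and (3) into (17) gives $p_k\le\sigma_k/\Delta_k+o(1)$ on $\mathcal K$. As $\sigma_k/\Delta_k\le G$, it follows that $w_k^2=p_k^2-\sigma_k^2/\Delta_k^2\to0$ on $\mathcal K$. This contradicts (16).

*Case* (c). If $i\in\mathcal S_k$ for infinitely many $k$, then $r_k^{(i)}\to0$ along these $k$, so $i\in\mathcal Z(x_*)\cup\mathcal A(x_*)$. Thus $\mathcal S_k\subseteq\mathcal Z(x_*)\cup\mathcal A(x_*)$ for large $k$.

If $\mathcal A(x_*)$ is empty, then $\sigma_k\le\Delta_k\sum_{i\in\mathcal Z(x_*)}|g_k^{(i)}|=o(\Delta_k)$. If $\mathcal Z(x_*)$ is empty, then $|g_k^{(i)}|$ is bounded away from zero for $i\in\mathcal S_k$ and large $k$, and Lemma 3.1 gives $\|s_k\|=O(\Delta_k)$. Both conclusions contradict (18).

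Finally, a non-stationary point has an index outside $\mathcal Z(x)\cup\mathcal A(x)$. These two sets are disjoint, so (c) can fail only if $n\ge3$. ■

Since (2) implies (a), Theorem 3.1 contains [16, Theorem 3.1]. Part (b) covers the choice of $B_k$ used in the experiments of [16], for which (AS.3) is automatic.

**COROLLARY 3.1** *If* (AS.1) *and* (AS.2) *hold and $B_k=\nabla^2f(x_k)$, then every accumulation point of Algorithm* 2.1 *is stationary.*

## 4. Sharpness of the conditions

With the parameter values of [16], $\mu_*\approx1.8\times10^{-8}$. We now show that this small constant is the true threshold. Both examples below have a quadratic objective, a compact box and only two different matrices $B_k$. They therefore satisfy (AS.1)–(AS.3).

**THEOREM 4.1** *Fix $\epsilon,\beta,\eta,\eta_1,\gamma_1,\gamma_2,\bar\Delta$, and let $\mu>\mu_*$. There is a quadratic function on a compact box, of dimension depending on these data, with the following property. For every sufficiently small $\Delta_0$, some run of Algorithm* 2.1 *satisfies $\|B_k-\nabla^2f(x_k)\|\le\mu$ for all $k$ and converges to a non-stationary point.*

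*Proof* We choose constants in the following order.

1. Since $\mu/(1-\eta_1)>2\beta\epsilon$, we can take $\hat b>0$ slightly below $\mu\eta_1/(1-\eta_1)$, and then $\omega>0$ small, so that
$$\frac{\hat b}{\hat b+\mu}<\eta_1,\qquad\frac{\hat b+\mu}{2\epsilon}>\beta\sqrt{1+\omega^2}.\tag{19}$$
2. Take $\lambda\in(\beta,1)$ and $a_1\in(0,1)$ with $\lambda\omega>\beta\sqrt{a_1^2+\omega^2}$. Put $a=(1-\lambda)a_1$.
3. Take a positive integer $m$ with $a^{-1/m}\le3/2$.
4. Take $b$ with $a\big(b/(8\epsilon)-1/2\big)\ge\sqrt{1+\omega^2}$. Put $b_0=\dots=b_{m-1}=b$ and $b_m=\hat b$.

The variables are $\xi,y_0,\dots,y_m\in[0,1]$ and $\zeta\in[-1,1]$, and

$$f=\xi+\omega\zeta+\sum_{j=0}^m\Big((\epsilon+b_j)\,\xi y_j-\frac{b_j}2y_j^2\Big).$$

We omit the iteration index. Call a point together with a radius $\Delta$ a *regular state* if

$$a\Delta\le\xi\le\Delta/\gamma_1,\qquad a\Delta\le y_j\le2\sqrt{\Delta/(\gamma_1\epsilon)}\quad(0\le j\le m),\qquad|\zeta|\le\tfrac12.$$

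All estimates below hold uniformly over regular states as $\Delta\to0$.

In a regular state, $\partial_\xi f=1+O(\sqrt\Delta)$, $\partial_\zeta f=\omega$ and $\partial_{y_j}f=O(\sqrt\Delta)$. For small $\Delta$, the variable $\zeta$ belongs to $\mathcal N$, and $\xi$ belongs to $\mathcal S$ exactly when $\xi\le\Delta$. A variable $y_j$ can belong to $\mathcal S$ only if $y_j\le\Delta$, and then $\partial_{y_j}f=O(\Delta)$. With $t=\min\{\xi/\Delta,1\}$, we obtain

$$p=\sqrt{t^2+\omega^2}+o(1),\qquad\text{and}\qquad\sigma=\xi+o(\Delta)\ \text{ if }\xi\le\Delta.$$

By (13), the decrease condition in (7) holds for small $\Delta$ provided that, for some fixed $c>0$,

$$\mathrm{Pred}\ge\big(\beta\sqrt{t^2+\omega^2}+c\big)\Delta-o(\Delta).\tag{20}$$

We need three facts about the semi-axes of (6).

* The $\xi$ semi-axis is at least $t\Delta$. Indeed, if $\xi\le\Delta$, then $\sigma\ge\xi\,\partial_\xi f$.
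* If $\xi\le\Delta$, every $y_j$ semi-axis is at least $\Delta$. Indeed, for $y_j$ in $\mathcal S$ its square is $\sigma y_j/\partial_{y_j}f$, which is at least a positive constant times $\Delta$.
* If $y_j=\xi\le\Delta$, then $\partial_{y_j}f=\epsilon y_j$. So $y_j$ belongs to $\mathcal S$, and its semi-axis equals $\sqrt{\sigma/\epsilon}$.

The run consists of cycles. Each starts from a regular state with $\xi=\Delta/\gamma_1$ and has four phases. In Phases 1–3 we take $B=\nabla^2f$, so that $\rho=1$, and we leave $\Delta$ unchanged. Step components that are not mentioned are zero.

*Phase* 1. While $\xi>a_1\Delta$, take

$$(s_\xi,s_\zeta)=-\frac{\lambda\Delta}{\sqrt{t^2+\omega^2}}\,(t^2,\omega).$$

The left side of (6) is at most $\lambda^2$. Also $\mathrm{Pred}=\lambda\Delta\sqrt{t^2+\omega^2}+o(\Delta)$, so (20) holds. Each step reduces $\xi$ by at least a fixed multiple of $\Delta$ and by at most $\lambda\xi$. After $O(1)$ steps, $a\Delta\le\xi\le a_1\Delta$.

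*Phase* 2. Put $\theta=(\Delta/\xi)^{1/m}\in(1,3/2]$. Keep $\xi$ fixed, and move $y$ along a straight line to the point $(\xi,\theta\xi,\dots,\theta^m\xi)$. Use steps with $s_\zeta=-\lambda\Delta$ and $\|s_y\|=\sqrt{1-\lambda^2}\,\Delta$, the last $s_y$ being possibly shorter. These steps satisfy (6). They also satisfy (20), because $\mathrm{Pred}=\lambda\omega\Delta+o(\Delta)$ and $t\le a_1$. There are $O(\Delta^{-1/2})$ of them.

*Phase* 3. For $j=0,\dots,m-1$ in turn, take

$$s_\xi=(\theta-1)\xi,\qquad s_{y_j}=\tfrac12\sqrt{\sigma/\epsilon}.$$

When step $j$ begins, $y_j=\xi\le\Delta$. Hence the left side of (6) is at most $1/2$. Moreover,

$$\mathrm{Pred}=\frac{b\sigma}{8\epsilon}-(\theta-1)\xi+o(\Delta)\ge\Delta\sqrt{1+\omega^2}-o(\Delta),$$

so (20) holds. At the end of this phase, $\xi=y_m=\Delta$.

*Phase* 4. Form $B$ by subtracting $\mu$ from the $(y_m,y_m)$ entry of $\nabla^2f$, and take $s_{y_m}=\sqrt{\sigma/\epsilon}$. This step satisfies (6), and

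$$\mathrm{Pred}=\frac{\hat b+\mu}{2\epsilon}\Delta+o(\Delta),\qquad\mathrm{Ared}=\frac{\hat b}{2\epsilon}\Delta+o(\Delta).$$

By (19), condition (20) holds and $\rho<\eta_1$. Replace $\Delta$ by $\gamma_1\Delta$.

In Phases 3 and 4 we have $y_j\le\Delta+\sqrt{2\Delta/\epsilon}\le2\sqrt{\Delta/\epsilon}$. So the conditions on $\xi$ and $y$ in the definition of a regular state hold throughout the cycle. Whether or not the last step is accepted, they also hold for the new radius, and $\xi$ has the value needed to start the next cycle. One cycle changes $\zeta$ by $O(\sqrt\Delta)$.

Start from $\xi=\Delta_0/\gamma_1$, $y_j=\Delta_0$ and $\zeta=0$. The radii of the cycles decrease geometrically, so the total change in $\zeta$ is $O(\sqrt{\Delta_0})$. For small $\Delta_0$, all states are therefore regular and all trial points are strictly feasible. The iterates converge to a point with $\xi=0$, $y=0$ and $|\zeta|\le1/2$. This point is not stationary, because $\partial_\zeta f=\omega\ne0$. ■

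This run also obeys the radius rule of [16], but it uses the freedom that (7) and (8) leave to the implementation. The next example shows that solving the subproblem to a fixed relative accuracy does not remove the difficulty, and neither does enlarging the radius after good steps.

**THEOREM 4.2** *Fix the parameters as in Theorem* 4.1, *and any radius rule satisfying* (8) *and* (9). *Let*

$$f(\xi,y,\zeta)=\xi+\frac\epsilon2y^2+\zeta\quad\text{on }[0,1]^2\times[-1,1].$$

*For every sufficiently small $\Delta_0$, there is a run with bounded $B_k$ that converges to a non-stationary point, although $q_k(s_k)\le\beta\min_{\mathcal C_k}q_k$ for all $k$.*

*Proof* Put $c=(1-\beta)\gamma_0/\gamma_2$, and fix $b>4\epsilon(1+1/c)/(\beta\eta)$. Start from $(\Delta_0,\Delta_0,0)$. We maintain

$$y_k=\xi_k,\qquad c\Delta_k\le\xi_k\le\Delta_k,\qquad0\le-\zeta_k\le(\xi_0-\xi_k)/\gamma_0^2.\tag{21}$$

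These relations give $\Delta_k\le\Delta_0/c$. For small $\Delta_0$ they also give $|\zeta_k|\le1/2$, $\mathcal S_k=\{1,2\}$, $\sigma_k=\xi_k+\epsilon\xi_k^2$ and $w_k=1$. In particular,

$$\Delta_k\le p_k\Delta_k\le(1+1/c)\sigma_k.$$

*Case* 1: $\xi_k>\gamma_0\Delta_k$. Take $B_k=0$. The minimizer of $q_k$ over (6) is

$$d=-\Delta_kv_k=-\frac{(\sigma_k\xi_k,\ \sigma_k\xi_k,\ \Delta_k^2)}{p_k\Delta_k},$$

and it lies in $\mathcal C_k$. Take $s_k=\beta d$. Then $\mathrm{Pred}_k\ge\beta\Delta_k$ and $\mathrm{Pred}_k-\mathrm{Ared}_k\le\epsilon\Delta_k^2/2$. So $\rho_k\ge\eta_1$ if $\Delta_0$ is small. It follows that

$$c\Delta_{k+1}\le(1-\beta)\xi_k\le\xi_{k+1}\le\Delta_{k+1}.$$

The ratio of the decrease in $\zeta$ to the decrease in $\xi$ is $\Delta_k^2/(\sigma_k\xi_k)\le\gamma_0^{-2}$. Hence (21) is preserved.

*Case* 2: $\xi_k\le\gamma_0\Delta_k$. Take $B_k=\mathrm{diag}(0,-b,0)$. For small $\Delta_0$, the vector $(0,\sqrt{\sigma_k/\epsilon},0)$ lies in $\mathcal C_k$ and has model value at most $-b\sigma_k/(4\epsilon)$. Take any strictly feasible $s_k\in\mathcal C_k$ with $q_k(s_k)\le\beta\min_{\mathcal C_k}q_k$, for instance a slightly shortened minimizer. Then $\mathrm{Pred}_k\ge\beta b\sigma_k/(4\epsilon)$. By convexity of $f$,

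$$\mathrm{Ared}_k\le-g_k^{\mathrm T}s_k\le p_k\Delta_k\le(1+1/c)\sigma_k.$$

Thus $\rho_k<\eta$ and the step is rejected. Since $\gamma_0\Delta_k\le\Delta_{k+1}\le\Delta_k$, (21) is preserved.

As $|\zeta_k|\le1/2$ and $\partial_\zeta f=1$, we have $\psi_k\ge1/2$ for all $k$. Lemma 3.4 completes the proof. ■

## 5. Complexity and local convergence properties

For the rates we compare the trial step with a second point. The use of an auxiliary step follows [15], although our direction is different. Let $z_k$ have components $-\mathrm{sign}(g_k^{(i)})\,r_k^{(i)}$ for $i\in\mathcal S_k$, and zero otherwise. This is the step to the predicted active bounds, which motivates the scaling in [16], and it belongs to $\mathcal C_k$. Let $d_k^b$ minimize $q_k$ on the segment $[0,z_k]$. The extra condition is

$$q_k(s_k)\le\beta q_k(d_k^b).\tag{22}$$

It holds for every step that attains the fraction $\beta$ of the optimal model decrease. Both (7) and (22) can also be met by slightly shortening the better of $d_k^c$ and $d_k^b$. That step satisfies $\|s_k\|_\infty\le\Delta_k$ as well.

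**LEMMA 5.1** *Under* (AS.1)–(AS.3) *and* (22), *there is $c_0>0$ such that, for all $k$,*

$$\mathrm{Pred}_k\ge c_0\big(\sigma_k+w_k\min\{w_k,\Delta_k\}\big).$$

*Proof* We have $g_k^{\mathrm T}z_k=-\sigma_k$ and $\|z_k\|^2\le\sigma_k/\epsilon$. Hence $q_k((\epsilon/\kappa)z_k)\le-\epsilon\sigma_k/(2\kappa)$, and $\mathrm{Pred}_k\ge\beta\epsilon\sigma_k/(2\kappa)$. By (12), also $\mathrm{Pred}_k\ge\frac\beta2w_k\min\{\Delta_k,w_k/\kappa\}$. Averaging the two bounds gives the result. ■

**THEOREM 5.1** *Let* (AS.1)–(AS.3) *and* (9) *hold. Suppose that either*

(i) *$\lambda_{\max}(\nabla^2f(x_k)-B_k)\le\mu$ for all $k$, where $0\le\mu<\mu_*$, or*

(ii) *$\|s_k\|_\infty\le\Delta_k$ for all $k$.*

*Then, for $\delta\in(0,1]$, an iterate with $\psi_k\le\delta$ is reached within $O(\delta^{-4})$ iterations. If* (22) *holds for all $k$, it is reached within $O(\delta^{-2})$ iterations.*

*Proof* We first find $c_1>0$, independent of $k$ and $\delta$, such that

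$$\psi_k>\delta,\quad\Delta_k\le c_1\delta\quad\Longrightarrow\quad\rho_k\ge\eta_1.\tag{23}$$

In case (i), choose $\theta\in(0,1)$ with $\mu+\theta\le(1-\theta)\mu_*$. In case (ii), put $\theta=1/2$. Let $c_1\le\min\{1/\sqrt{2n},\ \theta/(\sqrt2\kappa)\}$. Under the premises of (23), inequality (10) gives $p_k\ge w_k\ge\delta/\sqrt2$, so $\Delta_k\le\theta p_k/\kappa$. By (12) and Lemma 3.1,

$$\mathrm{Pred}_k\ge(1-\theta)\beta p_k\Delta_k,\qquad\|s_k\|^2\le p_k\Delta_k/\epsilon.$$

Also $\|s_k\|^2\le\max\{Gc_1/\epsilon,c_1^2\}$, and $\nabla^2f$ is uniformly continuous on bounded sets. So in case (i), for $c_1$ small enough,

$$1-\rho_k\le\frac{(\mu+\theta)\|s_k\|^2}{2\,\mathrm{Pred}_k}\le\frac{\mu+\theta}{2\beta\epsilon(1-\theta)}\le1-\eta_1.$$

In case (ii), $|\mathrm{Pred}_k-\mathrm{Ared}_k|=O(\Delta_k^2)$. Hence $|1-\rho_k|=O(\Delta_k/\delta)$, which is at most $1-\eta_1$ for $c_1$ small enough. This proves (23).

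Now suppose that $\psi_k>\delta$ for all $k<K$. By (9) and (23), $\Delta_k\ge c_2\delta$ for $k\le K$, where $c_2=\min\{\Delta_0,\gamma_0c_1\}$. Let $K_a$ and $K_r$ count the accepted and the rejected steps before $K$.

By (14), $p_k$ is at least a positive constant times $\delta^2$ for $k<K$. Then (12) shows that each accepted step reduces $f$ by at least a constant times $\delta^4$, so $K_a=O(\delta^{-4})$. If (22) holds, we use instead that $\sigma_k\ge\delta^2/2$ or $w_k^2\ge\delta^2/2$, by (10). Lemma 5.1 then gives $K_a=O(\delta^{-2})$.

Finally, $c_2\delta\le\Delta_K\le\Delta_0\gamma_2^{K_a}\gamma_1^{K_r}$. Therefore $K_r=O(1+K_a+\log(1/\delta))$. ■

We turn to the local rate. Let $x_*$ be stationary, $H_*=\nabla^2f(x_*)$, and $\mathcal T$ the tangent cone of $\mathcal F$ at $x_*$. The second-order sufficient condition is

$$h^{\mathrm T}H_*h>0\quad\text{for all }h\in\mathcal T\setminus\{0\}\text{ with }g_*^{\mathrm T}h=0.\tag{24}$$

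The strong condition used in [8,9] asks for positivity on the whole subspace spanned by these directions. For example, $\xi^2+4\xi y+y^2$ on the non-negative quadrant satisfies (24) at the origin, but not the strong condition.

As in inexact Newton methods [5], we control the accuracy of the step by a forcing sequence $\nu_k\ge0$:

$$\nabla q_k(s_k)^{\mathrm T}(s_k-d)\le\nu_k\mathrm{Pred}_k\quad\text{for all }d\in\mathcal C_k.\tag{25}$$

This does not require a global minimizer of the subproblem. Let $\hat d$ be any first-order stationary point of $q_k$ on $\mathcal C_k$ whose value is at most those of $d_k^c$ and $d_k^b$. By continuity, $s_k=\theta\hat d$ satisfies (7), (22) and (25) with $\nu_k=\mathrm{Pred}_k$ whenever $\theta<1$ is close enough to one.

The proof below tests (25) at a point near the solution, in the spirit of the local analysis of Newton's method for variational inequalities [1]. It works because the ellipsoid (6) almost contains the step $x_*-x_k$, whichever degenerate indices belong to $\mathcal S_k$.

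**THEOREM 5.2** *Let* (AS.1) *and* (AS.2) *hold, let $B_k=\nabla^2f(x_k)$, and let the steps satisfy* (22). *Suppose that an accumulation point $x_*$ satisfies* (24), *and that $\nabla^2f$ is Lipschitz continuous near $x_*$. Then $x_k\to x_*$ and $\rho_k\to1$. If also* (25) *holds for large $k$, then*

$$f_{k+1}-f_*=O\big((\nu_k+f_k-f_*)(f_k-f_*)\big).\tag{26}$$

*In particular, if $\nu_k=O(\mathrm{Pred}_k)$, then $f_k\to f_*$ Q-quadratically and $x_k\to x_*$ R-quadratically.*

*Proof* The point $x_*$ is stationary by Corollary 3.1. For $x\in\mathcal F$, put

$$\phi(x)=g_*^{\mathrm T}(x-x_*)+\|x-x_*\|^2.$$

Both terms are non-negative.

*Step* 1: *growth near $x_*$.* There are $a\in(0,1]$ and $\Lambda>0$ such that

$$h^{\mathrm T}H_*h+\Lambda(g_*^{\mathrm T}h)^2\ge2a\|h\|^2\quad\text{for all }h\in\mathcal T.$$

Otherwise there would be unit vectors $h_j\in\mathcal T$ with $h_j^{\mathrm T}H_*h_j+j(g_*^{\mathrm T}h_j)^2<1/j$, and a limit point of these would violate (24).

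Consequently, if $y\in\mathcal F$, $h=y-x_*$, $\Lambda g_*^{\mathrm T}h\le1/2$ and $\|H-H_*\|\le a$, then

$$g_*^{\mathrm T}h+t\,h^{\mathrm T}Hh\ge\frac a2\phi(y)\quad\text{for }t\in\{\tfrac12,1\}.\tag{27}$$

By Taylor's theorem, for feasible $x$ near $x_*$,

$$\frac a2\phi(x)\le f(x)-f_*=O(\phi(x)),\qquad g(x)^{\mathrm T}(x-x_*)\ge\frac a2\phi(x).\tag{28}$$

In Steps 2–4, $x_k$ is any iterate sufficiently close to $x_*$, and the constants depend on neither $k$ nor $\Delta_k$. Write

$$d_*=x_*-x_k,\qquad e=\|d_*\|,\qquad y=x_k+s_k,\qquad h=y-x_*.$$

*Step* 2: *the predicted active set.* We claim that $d_*^{(i)}=z_k^{(i)}$ for $i\in\mathcal S_k$. If $g_*^{(i)}\ne0$, then $g_k^{(i)}$ has the same sign, and by stationarity $r_k^{(i)}$ is the distance to the bound $x_*^{(i)}$. If $g_*^{(i)}=0$, then $r_k^{(i)}\le|g_k^{(i)}|/\epsilon=O(e)$. The corresponding bound is then within $O(e)$ of $x_*^{(i)}$, so it equals $x_*^{(i)}$ for small $e$. This proves the claim.

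It follows that $\sigma_k=O(e)$ and $-g_k^{\mathrm T}d_*\le\sigma_k+w_ke$. Since $e^2\le\phi_k$, (28) gives

$$\phi_k=O(\sigma_k+w_k^2).\tag{29}$$

*Step* 3: *the trial point is close to $x_*$.* Let $g_*^{(i)}\ne0$, so that $r_k^{(i)}\le e$ and $|g_k^{(i)}|\ge\epsilon r_k^{(i)}$. If $i\in\mathcal S_k$, then $|s_k^{(i)}|=O(e)$ by Lemma 3.1. If not, then $|s_k^{(i)}|\le\Delta_k<r_k^{(i)}\le e$. Thus $g_*^{\mathrm T}h=O(e)$, and (27) applies to $y$ with $H=B_k$.

Lipschitz continuity of the Hessian gives $q_k(d_*)=f_*-f_k+O(e^3)$ and $\nabla q_k(d_*)=g_*+O(e^2)$. Expanding $q_k$ about $d_*$, we find

$$\mathrm{Pred}_k+g_*^{\mathrm T}h+\tfrac12h^{\mathrm T}B_kh=f_k-f_*+O(e^3+e^2\|h\|).$$

By (27), (28) and $\|h\|^2\le\phi(y)$, this implies

$$\mathrm{Pred}_k+\phi(y)=O(\phi_k),\qquad\|s_k\|^2=O(\phi_k).\tag{30}$$

*Step* 4: *acceptance and convergence.* By (11), (29), (30) and Lemma 5.1,

$$\|s_k\|^2\le\sigma_k/\epsilon+\min\{\Delta_k^2,\ O(\sigma_k+w_k^2)\}=O(\mathrm{Pred}_k).$$

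Since $|\mathrm{Ared}_k-\mathrm{Pred}_k|=O(\|s_k\|^3)$, we obtain $|\rho_k-1|=O(\sqrt{\phi_k})$.

Choose a ball $U$ about $x_*$ in which all the above estimates hold and force $\rho_k\ge\eta_1$. As $f_k\downarrow f_*$, (28) and (30) show that $x_k\in U$ implies $x_{k+1}\in U$ for large $k$. The sequence visits $U$ infinitely often, so it eventually stays there. Then $\phi_k\to0$ by (28). Hence $x_k\to x_*$ and $\rho_k\to1$, and by (8) the radii are bounded away from zero.

*Step* 5: *the rate.* Put $\alpha=e^2/\Delta_k^2=O(e^2)$. By Step 2, the left side of (6) at $d_*$ is at most $1+\alpha$. Since $(1-\alpha)^2(1+\alpha)\le1$ for $\alpha\le1$, we have $(1-\alpha)d_*\in\mathcal C_k$ for large $k$.

Use this point in (25). We have

$$s_k-(1-\alpha)d_*=h+\alpha d_*,\qquad\nabla q_k(s_k)=g_*+B_kh+O(e^2),\qquad0\le-g_*^{\mathrm T}d_*\le\phi_k.$$

Therefore

$$g_*^{\mathrm T}h+h^{\mathrm T}B_kh\le\nu_k\mathrm{Pred}_k+O(e^2\|h\|+e^2\phi_k).$$

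By (27), the left side is at least $\frac a2\phi_{k+1}$. The term $O(e^2\|h\|)$ is at most $\frac a4\phi_{k+1}+O(e^4)$. Using (30) and $e^2\le\phi_k$, we get

$$\phi_{k+1}=O\big((\nu_k+\phi_k)\phi_k\big),$$

which is (26) in view of (28). If $\nu_k=O(\mathrm{Pred}_k)$, then $\nu_k=O(\phi_k)$ by (30), so $\phi_{k+1}=O(\phi_k^2)$. The last assertion follows from (28) and $\|x_k-x_*\|^2\le\phi_k$. ■

## 6. Conclusion

Under (AS.1)–(AS.3), the Wang–Yuan method either has only stationary accumulation points or converges to a single non-stationary point. A bound $\mu$ on the errors in the model Hessians excludes the second outcome, for all problems and all admissible runs, if and only if $\mu\le2\beta\epsilon(1-\eta_1)$. With exact Hessians, no hypothesis on the step lengths is needed, and the additional conditions of Section 5 give an $O(\delta^{-2})$ iteration bound and a quadratic rate for the function values at possibly degenerate solutions.

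For less accurate Hessians, the analysis suggests adding the bounds $|d^{(i)}|\le\Delta_k$ to the subproblem. They leave the Cauchy point unchanged and guarantee condition (a) of Theorem 3.1. We have not tested their effect numerically.
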